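# The Price of Total Correction in Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract**

The totally corrective boosting algorithm makes its distribution orthogonal to the mistake vectors of all past weak hypotheses, whereas AdaBoost attends only to the latest one. For a given sequence of hypotheses, total correction can only improve the training error bound. However, the distributions determine which hypotheses are received. We find the exact asymptotic loss that total correction can cause when both algorithms call the same optimal weak learner. If AdaBoost has error bound $e^{-A}$ after $T$ rounds, then the totally corrective algorithm has error bound at most $\exp(-At/(t+4T+2A))$ after $t$ rounds. For small edges it thus obtains a fifth of AdaBoost's exponent in the same number of rounds. The constant one fifth cannot be improved, even for the actual training error, and we give the sharp trade-off for edges of every size. Reaching zero training error is a different matter: there $T$ rounds of AdaBoost can correspond to $T^{\Omega(T)}$ totally corrective rounds.

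## 1 Introduction

A boosting algorithm maintains a distribution on a training set. In each round it passes the distribution to a weak learner, receives a hypothesis, and reweights the examples. Kivinen and Warmuth [KW99] showed that for binary hypotheses the reweighting used by AdaBoost [FS97] is a relative entropy projection onto the hyperplane where the latest hypothesis has no advantage over guessing. They called this the *corrective* update. They also introduced the *totally corrective* update, which projects onto the intersection of the hyperplanes of all hypotheses received so far.

For both algorithms the training error is bounded by a product of normalization factors. We call the negative logarithm of this product the *exponent* of the run. Kivinen and Warmuth observed that on the same hypotheses the totally corrective exponent is at least the corrective one, and cautioned that the two algorithms will not in general receive the same hypotheses. Later work found totally corrective methods to need fewer rounds in experiments, and faster reduction of the error bound has been given as a reason for using them [WLR06, HSBW10].

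The question of this paper is what remains of the comparison when each algorithm receives its own hypotheses. We fix a training set and a class of hypotheses, and give both algorithms a weak learner that always returns a best hypothesis in the class. Can the totally corrective algorithm fall behind, and if so, how far?

It can, but only by a limited amount. Suppose that AdaBoost has exponent $A$ after $T$ rounds, and that $A/T$ is small, as it is when the hypotheses are weak. After $t$ rounds the totally corrective exponent is then at least about

$$\frac{t}{t+4T}\,A , \tag{1.1}$$

and there are training sets on which it is asymptotically no more than this. Thus a training error of at most $\varepsilon$ for AdaBoost can become roughly $\varepsilon^{1/5}$ under total correction, and no constant factor of extra rounds is guaranteed to close the gap. For general $A/T$ the sharp curve solves a simple differential equation. When $A/T$ is large, the exponent per round can drop to about $\frac12\ln(A/T)$.

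The constants in (1.1) have a short explanation. A hypothesis with small edge $\gamma$ adds $\gamma^2/2$ to AdaBoost's exponent and receives the coefficient $\gamma$. The resulting vote proves only that edges of size $\gamma/2$ are available to another algorithm, and such edges give a quarter of the progress. The proof weakens further as that algorithm moves away from the initial distribution, which turns the quarter into a fifth. Our main task is to show that both losses can occur in full and at the same time.

The closest earlier results on the positive side compare a fully corrective greedy method with a fixed combination of $\ell_1$ norm $B$, and bound the excess loss after $t$ rounds by $O(B^2/t)$ [BCDD08, SSZ10]. Faster rates are known for dictionaries of small metric entropy [SX22, LS24]. Our guarantee uses the same greedy argument, with $B$ controlled by AdaBoost's own progress. Relations between progress and norm also underlie the margin bound of Rätsch and Warmuth [RW05] and the convergence analysis of Mukherjee et al. [MRS13]. These results do not say whether a second greedy algorithm, using the same weak learner, can find a combination that the fully corrective one misses.

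On the negative side, Dereventsov [Der12] showed that in Hilbert space the pure greedy algorithm can converge faster than the orthogonal one on individual elements. Warmuth et al. [WGR07] showed that LPBoost, which has no entropy term, can need a number of rounds linear in the sample size. We know of no earlier separation in this direction for the entropy projection algorithm, and of no sharp ratio in any of these settings. Our constructions borrow independent weak hypotheses from Freund [Fre95], a cycle from Rudin et al. [RDS04], and a threshold function from Håstad [Hås94]. Product training sets whose factors compete for the weak learner were used by Wang [Wan26] for another purpose.

Section 2 defines the algorithms. Section 3 proves the guarantee, and Section 4 shows that it is sharp. Section 5 considers the number of rounds needed for zero training error. Appendix A converts weighted training sets into ordinary ones.

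## 2 The two algorithms

We identify a hypothesis $h$ with its mistake vector $u\in[-1,1]^m$, where $u_i=y_ih(x_i)$ for the $i$th training example $(x_i,y_i)$. The hypothesis is *binary* if $u\in\{-1,1\}^m$. Its *edge* under a distribution $d$ is $d\cdot u$. The class $U$ of available hypotheses is finite and closed under negation; when we describe a class, the negations are left implicit. An *optimal weak learner* returns a member of $U$ with the largest edge. All our results hold however ties are broken.

A *vote* is a linear combination $F$ of hypotheses. It errs on example $i$ if $F_i\le0$, and it is *consistent* if it makes no errors. The initial distribution $d_1$ is uniform. We write

$$\Delta(d,d')=\sum_i d_i\ln\frac{d_i}{d'_i},\qquad \psi(\gamma)=-\tfrac12\ln(1-\gamma^2).$$

On receiving $u_t$ with edge in $[0,1)$, AdaBoost sets

$$\alpha_t=\operatorname{artanh}(d_t\cdot u_t),\qquad d_{t+1,i}=d_{t,i}\,e^{-\alpha_tu_{t,i}}/Z_t ,$$

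where $Z_t$ normalizes. Its exponent is $A_T=-\sum_{t\le T}\ln Z_t$, and the vote $F=\sum_{t\le T}\alpha_tu_t$ has training error at most $e^{-A_T}$. Moreover [SS99],

$$-\ln Z_t\ \ge\ \ln\cosh\alpha_t=\psi(d_t\cdot u_t). \tag{2.1}$$

For a binary hypothesis equality holds, and the update is the corrective projection $d_{t+1,i}=d_{t,i}/(1+u_{t,i}\,d_t\cdot u_t)$. Expanding $\Delta(d,d_{T+1})\ge0$ shows that every distribution $d$ satisfies

$$\Delta(d,d_1)+d\cdot F\ \ge\ A_T . \tag{2.2}$$

The totally corrective algorithm starts from $\hat d_1=d_1$. After receiving $\hat u_1,\dots,\hat u_t$, it takes as $\hat d_{t+1}$ the minimizer of $\Delta(d,d_1)$ over

$$C_t=\{\,d : d\cdot\hat u_q=0\text{ for all }q\le t\,\}.$$

Its exponent $K_t$ is the minimum value, with $K_0=0$. If $C_t$ is empty, the algorithm stops and the exponent is infinite from then on. This definition allows $\hat d_{t+1}$ to have zero components. By duality [KW99, CSS02],

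$$e^{-K_t}=\inf_F\sum_i d_{1,i}e^{-F_i}, \tag{2.3}$$

where $F$ ranges over the votes of $\hat u_1,\dots,\hat u_t$. Hence one of these votes has training error at most $e^{-K_t}$.

The Pythagorean theorem for relative entropy [Csi75] gives $\Delta(d,d_1)=\Delta(d,\hat d_t)+K_{t-1}$ for $d\in C_{t-1}$. It therefore makes no difference whether we project $d_1$ or $\hat d_t$, and $K_t-K_{t-1}=\Delta(\hat d_{t+1},\hat d_t)$. Applying (2.1) and (2.2) to a single AdaBoost step from $\hat d_t$, with $d=\hat d_{t+1}$, we get

$$K_t\ \ge\ K_{t-1}+\psi(\hat d_t\cdot\hat u_t). \tag{2.4}$$

If the edge is 1, both sides are infinite.

AdaBoost cannot be guaranteed any fraction of the totally corrective exponent. With three examples, and three hypotheses that each err on a different one, we have $K_3=\infty$ while $A_T$ is always finite. Our concern is the opposite comparison.

## 3 A guarantee for total correction

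For $\alpha>0$ put $a=\ln\cosh\alpha$, and let $k=k_\alpha$ solve

$$k'(\tau)=\psi\!\left(\frac{a-k(\tau)}{\alpha}\right),\qquad k(0)=0 . \tag{3.1}$$

The constant $a$ also satisfies the differential equation, so $k$ stays below $a$. It follows that $k$ is strictly increasing and concave.

**Theorem 1** *Let AdaBoost run for $T$ rounds with any hypotheses from $U$. Assume $A_T>0$, and define $\alpha>0$ by $A_T=T\ln\cosh\alpha$. Then the totally corrective algorithm with an optimal weak learner satisfies, for all $t$,*

$$K_t\ \ge\ T\,k_\alpha(t/T)\ \ge\ \frac{t}{t+4T+2A_T}\,A_T .$$

Nothing is assumed about how AdaBoost obtains its hypotheses. They may even form the best sequence of length $T$, found by exhaustive search.

**Proof of Theorem 1** By (2.1) and the convexity of $\ln\cosh$, the coefficients of AdaBoost sum to at most $\alpha T$. Now apply (2.2) with $d=\hat d_{t+1}$. If $K_t<A_T$, it shows that one of AdaBoost's hypotheses has edge at least $(A_T-K_t)/(\alpha T)$ under $\hat d_{t+1}$. The optimal weak learner does at least as well, so (2.4) gives

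$$K_{t+1}\ \ge\ K_t+\psi\!\left(\frac{a-K_t/T}{\alpha}\right). \tag{3.2}$$

Assume inductively that $K_t\ge Tk(t/T)$. If $K_t\ge Tk((t+1)/T)$, the same holds for $K_{t+1}$. Otherwise $K_t=Tk(\tau)$ for some $\tau\ge t/T$. Then (3.2) and concavity give

$$K_{t+1}\ge Tk(\tau)+k'(\tau)\ge Tk(\tau+1/T)\ge Tk((t+1)/T).$$

This proves the first inequality.

For the second, $\psi(r)\ge r^2/2$ implies $(1/(a-k))'\ge1/(2\alpha^2)$, and hence

$$k(\tau)\ \ge\ \frac{a\tau}{\tau+2\alpha^2/a}.$$

Since $\sinh y\ge y$, we have $\tanh y\ge y/\sqrt{1+y^2}$ for $y\ge0$. Integration gives $a\ge\sqrt{1+\alpha^2}-1$, which is the same as $2\alpha^2/a\le4+2a$. □

Let us record how the curve behaves at the two extremes. Since $a\le\alpha^2/2$, the argument $r$ of $\psi$ in (3.1) satisfies $r^2\le a/2$. For $a<2$ this gives $\psi(r)\le r^2/(2-a)$. Repeating the integration above, we obtain

$$\frac{\tau}{\tau+4+2a}\ \le\ \frac{k_\alpha(\tau)}{a}\ \le\ \frac{\tau}{\tau+4-2a}. \tag{3.3}$$

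In particular, $k_\alpha(1)/a\to1/5$ as $\alpha\to0$.

For large $\alpha$ we have $\alpha-\ln2\le a\le\alpha-\frac12$, so $k'\le\frac12\ln(2\alpha)$. On $[0,1]$ the argument of $\psi$ is therefore $1-O(\alpha^{-1}\ln\alpha)$, and

$$k_\alpha(1)=\left(\tfrac12+o(1)\right)\ln a\qquad\text{as }\alpha\to\infty .$$

## 4 The guarantee is sharp

We now show that the whole curve $k_\alpha$ is attained, for every $\alpha$, even when AdaBoost too must use an optimal weak learner.

**Theorem 2** *Fix $\alpha>0$ and $\lambda\ge1$. For every sufficiently large $T$ there are a training set and a class of $O(T)$ binary hypotheses for which the following hold when both algorithms use an optimal weak learner.*

*(a) AdaBoost has exponent $A_T=T\ln\cosh\alpha+O(1)$.*

*(b) For every $t\le\lambda T$, every vote of the first $t$ hypotheses received by the totally corrective algorithm has training error at least*

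$$\exp\!\left(-T\,k_\alpha(t/T)-O(T^{3/4})\right).$$

*The implied constants depend only on $\alpha$ and $\lambda$.*

By (2.3), part (b) implies $K_t\le Tk_\alpha(t/T)+O(T^{3/4})$. Together with (3.3), this shows that neither the 4 in (1.1) nor the ratio $1/5$ can be improved.

The construction has three kinds of hypotheses. Two *switches* $v_1,v_2$ are chosen first by both algorithms, and leave them with different distributions. AdaBoost then takes the *good* hypotheses $g_1,g_2,\dots$, while the totally corrective algorithm prefers the *decoys* $f_1,f_2,\dots$. The decoys draw it towards ever rarer examples. On each rare example the good hypotheses are right just often enough to keep that example negligible for AdaBoost.

**Proof of Theorem 2** We describe $d_1$ as the law of a random example with finitely many possible values. Appendix A turns this into a uniform distribution.

*Parameters.* Put

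$$\gamma=\tanh\alpha,\qquad \rho=a/\alpha,\qquad r(\tau)=\frac{a-k(\tau)}{\alpha}.$$

The function $r$ is positive, strictly decreasing and Lipschitz. It satisfies $k'=\psi(r)$ and $r(0)=\rho<\gamma$. Fix $x<1$ such that

$$\frac{x}{1+x}<\gamma<x .$$

Let $n=\lceil\lambda T\rceil$, $n_0=\lceil T^{3/4}\rceil$ and $w=4\ln T$. Define

$$\beta_t=\begin{cases}x&1\le t\le n_0,\\ r(t/T)&n_0<t\le n,\end{cases}\qquad S_t=\sum_{q\le t}\psi(\beta_q).$$

The monotone Riemann sum $\sum_{q\le t}\psi(r(q/T))$ equals $Tk(t/T)+O(1)$. Since $x>\rho$, it follows that

$$S_t=Tk(t/T)+\Theta(T^{3/4})\qquad\text{for }n_0\le t\le n, \tag{4.1}$$

where the last term is positive.

*The examples.* An example is a triple $(c,b,g)$. The component $c\in\{0,1,2\}$ is independent of the other two and has the law

$$\left(\frac{x(1+x)}2,\ \frac{1-x}2,\ \frac{1-x^2}2\right). \tag{4.2}$$

The component $b\in\{-1,1\}^n$ consists of independent signs with means $\beta_1,\dots,\beta_n$. Call this law $p_0$, and let $p_t$ be obtained from it by making the first $t$ signs fair. Put

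$$L_t(b)=\ln\frac{p_t(b)}{p_0(b)}=-\sum_{q\le t}\ln(1+\beta_qb_q),\qquad \ell(b)=\max_{1\le t\le n}L_t(b).$$

Under $p_t$, the variable $L_t$ has mean $S_t$ and variance $O(T)$. Under $p_0$, each $e^{L_t}$ has mean 1, so

$$\mathbf E_{p_0}\,e^{\ell-w}\le ne^{-w}=O(T^{-3}). \tag{4.3}$$

Call $b$ *rare* if $\ell(b)>w$, and *common* otherwise. By (4.3), the rare values have total probability $O(T^{-3})$.

The component $g\in\{-1,1\}^T$ depends on $b$. If $b$ is common, the $g_s$ are independent with means $\gamma_s=\gamma-s/T^2$. If $b$ is rare, put

$$\rho(b)=\max\left\{0,\ \rho-\frac{\ell(b)-w}{\alpha T}\right\},\qquad \nu=\frac{1+\rho(b)}2 ,$$

draw $\theta$ uniformly from $[0,1)$, and set

$$g_s=2\big(\lfloor\theta+s\nu\rfloor-\lfloor\theta+(s-1)\nu\rfloor\big)-1 .$$

Given a rare $b$, each $g_s$ then has mean $\rho(b)$, and always

$$g_1+\dots+g_s\ \ge\ s\rho(b)-2 . \tag{4.4}$$

*The hypotheses.* The switch $v_j$ equals $-1$ exactly when $c=j$. The decoy $f_t$ equals $b_t$ when $c\ne0$, and $-1$ when $c=0$. The good hypotheses are the coordinates $g_s$. As long as the conditional law of $g$ given $b$ is unchanged, each $g_s$ has its edge in $[0,\gamma]$.

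*The first two rounds.* Initially $v_1$ has edge $x$ and $v_2$ has edge $x^2$. If the event $c=0$ has weight $\pi$, then $f_t$ has edge

$$(1-\pi)\beta_t-\pi , \tag{4.5}$$

which lies in $(-x,x)$ whenever $0<\pi<x$. So both algorithms receive $v_1$. Their first updates agree and change only the law of $c$, to $(x/2,\ 1/2,\ (1-x)/2)$. Now $v_2$ has edge $x$, and both algorithms receive it.

*The run of AdaBoost.* The second update changes the law of $c$ to

$$\left(\frac{x}{2(1+x)},\ \frac1{2(1+x)},\ \frac12\right).$$

The switches now have edges $x/(1+x)$ and 0. By (4.5), the edges of the decoys are at most $x/2$ in absolute value. All of these are smaller than $\gamma$ by at least a positive constant.

We claim that in round $s+2$ AdaBoost receives $g_s$, with an edge within $2/T$ of $\gamma$. Suppose this holds for all $q<s$. The coefficient $\alpha'_q$ of $g_q$ is then $\alpha+O(1/T)$, with a constant depending only on $\alpha$. The component $c$ is still independent of $(b,g)$, and its law is as above. The law of $(b,g)$ is the initial one reweighted in proportion to

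$$W=\exp\Big((s-1)a-\sum_{q<s}\alpha'_qg_q\Big).$$

For common $b$,

$$\mathbf E[W\mid b]=\prod_{q<s}\cosh\alpha\,\big(\cosh\alpha'_q-\gamma_q\sinh\alpha'_q\big)\ \ge\ \prod_{q<s}\cosh\alpha\,\sqrt{1-\gamma_q^2}\ \ge\ 1 ,$$

and this expectation does not depend on $b$. For rare $b$, (4.4) gives

$$\ln W\le(s-1)\,\alpha\,(\rho-\rho(b))+O(1)\le\ell(b)-w+O(1).$$

By (4.3), the rare examples therefore have current weight $O(T^{-3})$.

Conditioned on being common, $b$ has its initial conditional law. The edges of the decoys have thus changed by only $O(T^{-3})$. Under the same conditioning, $g_q$ has mean $\gamma_q$ for $q\ge s$, and mean $\tanh(\operatorname{artanh}\gamma_q-\alpha'_q)=O(1/T)$ for $q<s$. Consecutive values $\gamma_q$ differ by $T^{-2}$. Hence $g_s$ is the unique best hypothesis, and its edge is $\gamma_s+O(T^{-3})$. This proves the claim, and (a) follows from the equality case of (2.1).

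*The run of the totally corrective algorithm.* The sum $v_1+v_2$ equals 2 when $c=0$ and vanishes otherwise. The first two constraints therefore force the law of $c$ to be $(0,\frac12,\frac12)$. On the surviving examples, $f_t=b_t$.

Suppose the algorithm has also received the decoys $f_t$ for $t\in J$, and nothing else. Consider the distribution in which $c$ has the law $(0,\frac12,\frac12)$, the signs $b_t$ with $t\in J$ are fair, and the rest of the sampling procedure is unchanged. It satisfies the constraints. On the surviving examples, the logarithm of its ratio to $d_1$ is an affine function of the received hypotheses. It is therefore the projection. Under it the received hypotheses have edge 0, and every other decoy $f_t$ has edge $\beta_t$.

Since $x>\gamma$, the algorithm next receives $f_1,\dots,f_{n_0}$ in some order. Now suppose $J=\{1,\dots,t\}$ with $n_0\le t\le n$, so that $b$ has law $p_t$. By (4.1) and Chebyshev's inequality, with probability $1-O(T^{-1/2})$ we have

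$$\ell(b)-w\ \ge\ L_t(b)-w\ \ge\ Tk(t/T)+\Omega(T^{3/4}).$$

On this event $b$ is rare and $\rho(b)\le r(t/T)-\Omega(T^{-1/4})$. Here we used that $r(t/T)\ge r(\lambda+1)>0$. Consequently, for every $s$,

$$0\ \le\ \text{edge of }g_s\ \le\ r(t/T)-\Omega(T^{-1/4}). \tag{4.6}$$

For $t<n$ this is less than $\beta_{t+1}=r(t/T)-O(1/T)$. So the next hypothesis is $f_{t+1}$, and the algorithm goes through all the decoys without receiving a good hypothesis.

*The training error.* Let $t\le\lambda T$ and $j=\max\{t,n_0\}$. The first $t$ hypotheses are among $v_1,v_2,f_1,\dots,f_j$. Let $d$ be the distribution described above for $J=\{1,\dots,j\}$. Under $d$, the vector of values of these hypotheses has the same law as its negative. Every vote of them therefore errs with $d$-probability at least $1/2$.

By Chebyshev's inequality, $L_j\le S_j+O(\sqrt T)$ with $d$-probability at least $3/4$. Also, $d_1$ is pointwise at least a constant times $e^{-L_j}d$. The error under $d_1$ is thus at least $\exp(-S_j-O(\sqrt T))$, and (4.1) gives (b). □

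For hypotheses that are not binary, the exact corrective update differs from AdaBoost's. Theorem 1 still applies to AdaBoost in this case. It has no counterpart for the exact corrective algorithm.

**Proposition 3** *Fix $a>0$. For every sufficiently large $T$ there are a training set and a class of $[-1,1]$-valued hypotheses on which, with an optimal weak learner, the corrective algorithm has exponent $aT+O(1)$ after $T$ rounds, whereas $K_T=O(T^{3/4})$.*

**Proof** Use the construction above with $\ln\cosh\alpha=a$ and $n=n_0$, and multiply every hypothesis by $\sigma=T^{-1/2}$. This scales all edges by $\sigma$ and changes no hyperplane. Fix $\rho'\in(\rho,\gamma)$. Add $T$ binary hypotheses, given by new independent signs with mean $\sigma\rho'$.

The corrective algorithm always has an edge larger than $\sigma\rho'$ available. It therefore makes the same projections as AdaBoost did before, with the same factors $Z_t$. The totally corrective algorithm receives the switches and the $n_0$ decoys, gaining $O(T^{3/4})$. By (4.6), the good hypotheses then have edges at most $\sigma\rho$. In the remaining rounds it receives only the new hypotheses, and each adds $\psi(\sigma\rho')=O(1/T)$ to its exponent. Appendix A again removes the weights. □

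## 5 Reaching zero training error

Suppose that AdaBoost's error bound certifies consistency with some room to spare, say $A_T\ge(1+\varepsilon)\ln m$. By Theorem 1, the totally corrective algorithm then has a consistent vote as soon as

$$t>\frac{4T+2(1+\varepsilon)\ln m}{\varepsilon}.$$

However, AdaBoost may be consistent long before its bound says so. In that case the delay can be far greater.

**Theorem 4** *Let the hypotheses be binary, and let both algorithms use an optimal weak learner.*

*(a) If AdaBoost's vote is consistent after $T$ rounds, then the totally corrective algorithm has a consistent vote after any $t>2T^{T+2}\ln m$ rounds.*

*(b) For infinitely many $T$ there are a training set of size $m=T^{O(T)}$ and a class such that AdaBoost's vote is consistent after $T$ rounds, but the first $T^{\Omega(T)}$ hypotheses received by the totally corrective algorithm have no consistent vote.*

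In part (b), AdaBoost needs $O(\log m/\log\log m)$ rounds and the totally corrective algorithm needs $m^{\Omega(1)}$.

**Proof of Theorem 4** Part (a) follows from the classical bound on the weights of a threshold function. Among AdaBoost's hypotheses choose a basis of their span. The coefficient vectors whose vote satisfies $F_i\ge1$ for all $i$ form a nonempty polyhedron with a vertex. By Cramer's rule and Hadamard's inequality, this vertex has $\ell_1$ norm at most $T^{T/2+1}$. Every distribution therefore admits an edge of at least $T^{-T/2-1}$. Now (2.4) gives $K_t\ge tT^{-T-2}/2>\ln m$.

For part (b) we use the following result of Håstad [Hås94]. For $N$ a large power of two, there is a homogeneous linear form without zeros on $\{-1,1\}^N$ such that every integer form with the same signs has a coefficient of absolute value $N^{\Omega(N)}$.

Let $Y$ be the set of points where this form is positive, and put

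$$\eta=\max_{\|\omega\|_1\le1}\ \min_{z\in Y}\ \omega\cdot z .$$

Fix a maximizer $\omega$. Rounding $N\omega/\eta$ to an integer vector preserves all signs, so $\eta\le N^{-\Omega(N)}$. The argument for (a) gives $\eta\ge N^{-N/2-1}$. By the minimax theorem, there is a law $P$ on $Y$ under which every coordinate has mean at most $\eta$ in absolute value. Let $n$ be the largest odd integer below $1/(2\eta)$, and let $T=10N+2$.

*The training set.* The hypotheses are

$$v_1,\dots,v_4,\qquad g_1,g'_1,\dots,g_N,g'_N,\qquad h_1,\dots,h_4,\qquad f_1,\dots,f_n .$$

An *easy* example is generated by the following independent choices.

- Draw $c$ from (4.2) with $x=0.95$. For $j=1,2$, let $v_j=-1$ exactly when $c=j$. Let $v_3=v_4=-1$ when $c=0$, and $v_3=v_4=1$ otherwise.
- Let the $g_j$ and $g'_j$ be independent signs with means $\tanh(1.5+\omega_j/20)$ and $\tanh1.5$, respectively. All these means lie in $(0.89,0.92)$.
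- Let $\xi\approx1.839$ solve $\xi^3=1+\xi+\xi^2$. Make exactly one of $h_1,\dots,h_4$ equal to $-1$, with probabilities proportional to $1,\xi,\xi^2,\xi^3$.
- Let all the $f_j$ equal a single fair sign.

For a *hard* example, independently draw fair signs $s$ and $s'$, a point $z$ from $P$, and a uniform $y\in\{1,\dots,n\}$. Set

$$(v_1,v_2,v_3,v_4)=(s,-s,s',-s'),\qquad (h_1,h_2,h_3,h_4)=(s,-s,s,-s),$$

$$g_j=z_j,\qquad g'_j=-z_j,\qquad f_j=\begin{cases}(-1)^{y+j}&y\ge j,\\ -(-1)^{y+j}&y<j.\end{cases}$$

Let $\delta=\eta\,2^{-CN}$, where $C$ is a large absolute constant. Give the hard examples total weight $1/\lceil4/\delta\rceil$. Round the joint law of $(g,g',h,f)$ on the easy examples to a rational law within $\ell_1$ distance $\delta/2$, keeping it independent of $c$. Round $P$ to a rational law on $Y$ within distance $\eta$. Both laws have $2^{O(N)}$ atoms, so all weights can be given a common denominator $m=2^{O(N)}\eta^{-O(1)}=T^{O(T)}$. Repeating examples then makes the distribution uniform on $m$ examples.

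*The run of AdaBoost.* First consider the ideal run, which starts from the unrounded law of the easy examples alone. As in Section 4, it begins with $v_1$ and $v_2$, each with edge $0.95$. In these two rounds all other edges are below $0.92$. Afterwards the edges of $v_1,\dots,v_4$ are below $0.52$ in absolute value. The best $h_j$ has edge $1-\xi^{-3}\approx0.839$, and the second best has edge $1-\xi^{-2}\approx0.704$.

The next $2N$ rounds therefore go to the $g_j$ and $g'_j$. By independence, in whatever order these are taken, their coefficients are $1.5+\omega_j/20$ and $1.5$, and their edges afterwards are zero.

Then $h_1$ is chosen. Its update changes the proportions $(1,\xi,\xi^2,\xi^3)$ to $(\xi^4,\xi,\xi^2,\xi^3)$, which after normalization is a cyclic shift. So the last $8N$ rounds use each $h_j$ exactly $2N$ times, always with the same coefficient $\operatorname{artanh}(1-\xi^{-3})>1.2$.

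On an easy example the $h_j$ contribute more than $4.8N$ to the final vote, and all other coefficients sum to less than $3N+4$. On a hard example the terms $v_1,v_2$ cancel, as do the $h_j$, and what remains is $\omega\cdot z/20$. The ideal vote is thus at least $\eta/20$ on every example.

The actual initial distribution is within $\ell_1$ distance $\delta$ of the ideal one. For edges of absolute value at most $0.96$, AdaBoost's update and its coefficient are Lipschitz in the distribution, with an absolute constant. Apart from the order of the $g_j$ and $g'_j$, every choice in the ideal run is decided by a gap of at least $0.03$. By induction the actual run makes the same choices up to that order, and each coefficient differs from the ideal one by at most $2^{O(N)}\delta$. For $C$ large enough, the actual vote is consistent.

*The run of the totally corrective algorithm.* This algorithm also receives $v_1$ and $v_2$. Its projection removes the easy examples with $c=0$, and the hard examples still have weight $O(\delta)$. Now $v_3$ and $v_4$ have edge $1-O(\delta)$, and all other edges are at most $0.92+O(\delta)$. By symmetry we may assume that it receives $v_3$.

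The next projection multiplies the initial weights by a function of $(v_1,v_2,v_3)$, and it gives weight $1/2$ to the event $v_3=1$. Within this event the hard examples form a fraction $O(\delta)$. Hence the easy examples have weight $1/2-O(\delta)$, and $v_4$ has edge $1-O(\delta)$. Every other edge is at most $0.92/2+1/2+O(\delta)$. So the algorithm receives $v_4$.

The sum $v_3+v_4$ equals 2 on the surviving easy examples and 0 on the hard ones. The constraints now force all the weight onto the hard examples. The initial law of the hard examples satisfies the four constraints, so it is the projection.

Further constraints given by hypotheses $f_j$ change only the law of $y$. Indeed, take any feasible distribution and redraw $(s,s',z)$ independently from its initial law. This preserves feasibility and does not increase the relative entropy. While only such constraints are added, the $v_j$ and $h_j$ have edge zero, and the $g_j$ and $g'_j$ have edges at most $2\eta$ in absolute value. Because $n$ is odd, $f_1+\dots+f_n=1$ on every hard example. Some $f_j$ therefore has edge at least $1/n>2\eta$. So the algorithm receives only hypotheses $\pm f_j$ until it stops.

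Finally, suppose that a vote of $v_1,\dots,v_4$ and some of the $f_j$ is consistent. Averaging over $s$ and $s'$ shows that its $f$-part $F(y)$ is positive for every $y$. The function $(-1)^yF(y)$ must then change sign between $y=j-1$ and $y=j$ for each $j=2,\dots,n$. It can change value there only if $f_j$ occurs in the vote. At least $n-1=T^{\Omega(T)}$ rounds are therefore needed. □

## 6 Conclusions

We have compared AdaBoost and the totally corrective algorithm on the same training set and with the same optimal weak learner. Measured by the exponent of the error bound, the worst case for total correction is the curve (3.1). For weak hypotheses and equally many rounds this is a loss by a factor of five. Measured by the time to reach a consistent vote, the loss can be superexponential.

Our classes were built for the purpose, and it would be interesting to know the worst ratio for a standard class such as decision stumps. The proof of Theorem 2 relies on exponentially rare examples, which the relative entropy allows an algorithm to reach at linear cost. Other Bregman divergences may therefore lead to other constants. We have also left open the best constant in the exponent of $T^{\Omega(T)}$ in Theorem 4.

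## A Uniform weights and finite parameters

The constructions of Section 4 use real weights, and their totally corrective projections have zero components. Both features can be removed by a small perturbation.

Let $C$ be a closed convex set of distributions, and let $q_j\to q$. Suppose that the projection $p$ of $q$ onto $C$ has $\Delta(p,q)<\infty$, and let $p_j$ be the projection of $q_j$. Then

$$\limsup_j\Delta(p_j,q_j)\le\lim_j\Delta(p,q_j)=\Delta(p,q).$$

Since $\Delta$ is lower semicontinuous and the projection is unique, $p_j\to p$ and $\Delta(p_j,q_j)\to\Delta(p,q)$.

All updates in Section 4 are projections of this kind, and the exponents are sums of their values. Over a fixed number of rounds there are only finitely many possible runs. A hypothesis that is not optimal for a distribution is not optimal for nearby distributions either. By induction on the rounds, after a sufficiently small change in $d_1$ every run receives a sequence of hypotheses that was already possible before the change. Its exponent changes by at most 1.

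Now add, for each example, a copy with the opposite label and weight zero. Perturb all weights to positive rationals, keeping every old weight at least half its former value. Training errors decrease by at most a factor of 2, and repeating examples makes the initial distribution uniform.

A strictly positive distribution that weights each example and its opposite equally satisfies every constraint. Hence all projections are now strictly positive and have the exponential form of [KW99], with finite parameters.

## References

[BCDD08] A. R. Barron, A. Cohen, W. Dahmen, and R. A. DeVore. Approximation and learning by greedy algorithms. *Annals of Statistics*, 36(1):64–94, 2008.

[Csi75] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 3(1):146–158, 1975.

[CSS02] M. Collins, R. E. Schapire, and Y. Singer. Logistic regression, AdaBoost and Bregman distances. *Machine Learning*, 48:253–285, 2002.

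[Der12] A. V. Dereventsov. Comparison of the convergence rate of pure greedy and orthogonal greedy algorithms. *Mathematical Notes*, 92, 2012.

[Fre95] Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 121(2):256–285, 1995.

[FS97] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1):119–139, 1997.

[Hås94] J. Håstad. On the size of weights for threshold gates. *SIAM Journal on Discrete Mathematics*, 7(3):484–492, 1994.

[HSBW10] Z. Hao, C. Shen, N. Barnes, and B. Wang. Totally corrective multiclass boosting with binary weak learners. arXiv:1009.3702, 2010.

[KW99] J. Kivinen and M. K. Warmuth. Boosting as entropy projection. In *Proc. 12th Annual Conference on Computational Learning Theory*, 1999.

[LS24] Y. Li and J. W. Siegel. Entropy-based convergence rates of greedy algorithms. *Mathematical Models and Methods in Applied Sciences*, 2024. arXiv:2304.13332.

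[MRS13] I. Mukherjee, C. Rudin, and R. E. Schapire. The rate of convergence of AdaBoost. *Journal of Machine Learning Research*, 14:2315–2347, 2013.

[RDS04] C. Rudin, I. Daubechies, and R. E. Schapire. The dynamics of AdaBoost: cyclic behavior and convergence of margins. *Journal of Machine Learning Research*, 5:1557–1595, 2004.

[RW05] G. Rätsch and M. K. Warmuth. Efficient margin maximizing with boosting. *Journal of Machine Learning Research*, 6:2131–2152, 2005.

[SS99] R. E. Schapire and Y. Singer. Improved boosting algorithms using confidence-rated predictions. *Machine Learning*, 37(3):297–336, 1999.

[SSZ10] S. Shalev-Shwartz, N. Srebro, and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization*, 20(6):2807–2832, 2010.

[SX22] J. W. Siegel and J. Xu. Optimal convergence rates for the orthogonal greedy algorithm. *IEEE Transactions on Information Theory*, 2022. arXiv:2106.15000.

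[Wan26] E. Y. Wang. Resolving AdaBoost cycling with LLMs: a computer-assisted counterexample. arXiv:2604.07055, 2026.

[WGR07] M. K. Warmuth, K. Glocer, and G. Rätsch. Boosting algorithms for maximizing the soft margin. In *Advances in Neural Information Processing Systems 20*, 2007.

[WLR06] M. K. Warmuth, J. Liao, and G. Rätsch. Totally corrective boosting algorithms that maximize the margin. In *Proc. 23rd International Conference on Machine Learning*, 2006.
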